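# TWO–WAY MULTIGRID ALGORITHMS AND THEIR OPTIMALITY FOR CONSISTENT FAMILIES OF CONTRACTIONS ON $\ell_p$, $1<p\le 2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Chow and Tsitsiklis showed that one–way multigrid is optimal among algorithms that approximate a fixed point by composing discretized iteration mappings. It costs as much as $\kappa$ iterations on the finest grid needed, where $1-1/\kappa$ is the contraction factor on that grid. We determine how much of the factor $\kappa$ an arbitrary black–box algorithm can save when the mappings are contractions and are *consistent*, meaning that the discretization error bound also holds uniformly for their normalized residuals. We keep the original power laws (contraction gap $h^q$, cost $h^{-r}$ with $r>0$, error $h^s$), charge only for evaluations on grids other than the coarsest, and take the error tolerance to be small.

On $\ell_p$, with $1<p\le2$ and $p'=p/(p-1)$, the optimal factor for randomized algorithms has order $\kappa^{(p's-r)/(p's+q)}$ if $r<p's$, order $(\log\kappa)^{p'}$ if $r=p's$, and order $1$ if $r>p's$. A deterministic two–way algorithm comes within $\kappa^{o(1)}$ of these bounds, although on $\ell_2$ no deterministic algorithm achieves a bounded factor. On $\ell_1$ and $\ell_\infty$, one–way multigrid remains optimal, up to a constant, among all randomized algorithms.

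## I. INTRODUCTION

Suppose that a fixed–point problem is available through a family of discretizations $A_hx=x$, where a smaller grid–level $h$ gives a more accurate and more expensive mapping. A *one–way* multigrid algorithm iterates on finer and finer grids and never goes back. Chow and Tsitsiklis [CT90] proved that such an algorithm is optimal in an abstract model with three ingredients: a convergence rate, a cost per iteration, and a bound on the distance between the discretized and the true solution.

Two features of that model leave room for improvement. First, an algorithm may only compose the mappings $A_h$. It cannot, for instance, subtract a coarse–grid residual from a fine–grid residual. Second, a bound on the discretization error is usually proved by showing that the *mappings* are close, whereas the model retains only the consequence that their *fixed points* are close. In this paper we retain the closeness of the mappings, allow arbitrary algorithms, and ask what can be gained. No linearity or differentiability is assumed.

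Informally, our assumptions are the following.

1. $A_h$ is a contraction on a Banach space, with contraction factor $1-f_1h^q$.
2. Evaluating $A_h$ at a point costs $f_2h^{-r}$, with $r>0$. The coarsest mapping $A_1$ is known, and all other computation is free.
3. The normalized residual $(x-A_hx)/(f_1h^q)$ is within $f_3h^s$ of the residual of the original problem, for every $x$.

We wish to approximate the solution within $\epsilon$, where $\epsilon\le f_1f_3/4$. On the grid whose error bound is $\epsilon$, an iteration costs $W=f_2(f_3/\epsilon)^{r/s}$ and the contraction factor is $1-1/\kappa$, with $\kappa=(f_3/\epsilon)^{q/s}/f_1$. For the algorithms of [CT90], the complexity is still $\Theta(\kappa W)$ under these assumptions. For general algorithms, it depends on the norm. Given $p\in(1,2]$, let $p'=p/(p-1)$ and

$$\Phi(\kappa)=\begin{cases}\kappa^{(p's-r)/(p's+q)}, & r<p's,\\ (\log 2\kappa)^{p'}, & r=p's,\\ 1, & r>p's.\end{cases}\tag{1.1}$$

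We prove the following.

(a) On $\ell_p$, $1<p\le 2$, the randomized complexity is $\Theta(\Phi(\kappa)W)$.

(b) On the same spaces, the deterministic complexity is larger by at most a factor of $\kappa^{o(1)}$, and by at most a power of $\log 2\kappa$ if $r>p's$. On $\ell_2$ with $r>2s$, some power of $\log\kappa$ is necessary.

(c) On $\ell_1$ and $\ell_\infty$, both complexities are $\Theta(\kappa W)$.

Thus, on $\ell_p$ with $1<p\le2$, the exponent $(q+r)/s$ of $1/\epsilon$ obtained in [CT90] can be lowered to

$$\max\Big\{\frac rs,\ \frac{q+r}{s+q/p'}\Big\},$$

and no further.

The closest earlier work is that of Paing and Jacot [PJ26] on Euclidean convex minimization with a hierarchy of uniformly accurate gradients; see also [HWCH24] and [J26]. They drive gradient descent with a multilevel Monte Carlo estimator ([H01], [G08]). For strongly convex functions they obtain, up to a logarithm, the upper bounds corresponding to $p=2$ and $q=0$ in Eq. (1.1). Our randomized algorithm uses their estimator, together with an implicit step that handles grid–dependent contraction factors. Their lower bound is the cost of a single accurate evaluation, and it matches their upper bounds only above the threshold $r=2s$.

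Our main contributions are the matching lower bounds at and below the threshold, and the fact that the Monte Carlo exponents can be reached without randomization. Below the threshold, [PJ26] improves the exponent for gradients by acceleration. Our lower bound shows that no such improvement is possible for general contractions.

Accuracy schedules for a given iterative method are optimized in [VG23]. For a single mapping, lower bounds are available in Hilbert space (see [PR22]) and in $\ell_p$ [DGM26]. The hard mappings of [DGM26], like ours, have bounded displacement and are nonexpansive for every finite $p$. They are designed for high accuracy, where the number of queries is far below $\kappa$. We need mappings that resist a number of queries proportional to the inverse contraction gap, and we build them from one pass of bubble sort.

**Outline**

Sections 2 and 3 define the families of mappings and the algorithms. Section 4 presents the randomized algorithm and Section 5 the deterministic one. Section 6 contains the lower bounds and can be read directly after Section 3. Section 7 gives examples, and Section 8 discusses what remains open.

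## II. CONSISTENT FAMILIES OF ITERATION MAPPINGS

Let $X$ be a real Banach space and $I$ its identity mapping. Fix $q\ge0$, $r>0$, $s>0$, $f_1\in(0,1]$, and $f_2,f_3>0$. For $h\in(0,1]$, let

$$\delta(h)=f_1h^q,\qquad C(h)=f_2h^{-r},\qquad D(h)=f_3h^s.$$

Given $A_h:X\to X$, we call $F_h=(I-A_h)/\delta(h)$ its *residual*. Evaluating $A_h$ is equivalent to evaluating $F_h$.

**Definition 2.1:** The family $\{A_h\mid h\in(0,1]\}$ is *consistent* if there is a mapping $F:X\to X$ such that, for all $x,y,h$,

$$\|A_hx-A_hy\|\le(1-\delta(h))\|x-y\|,\qquad \|F_hx-Fx\|\le D(h).\tag{2.1}$$

Note that $F_h$ is Lipschitz with constant $2/\delta(h)$. Our objective is to solve $Fx=0$.

We also need some auxiliary equations. A *shifted residual* is a mapping $Gx=Fx+\mu(x-z)$, with $\mu\ge0$ and $z\in X$. Its *modulus* is $m=1+\mu$, and we write $G_hx=F_hx+\mu(x-z)$. Adding a term $\mu'(x-z')$, with $\mu'>0$, gives a shifted residual of modulus $m+\mu'$.

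**Lemma 2.1:** Let $G$ be a shifted residual of modulus $m$. If $\varphi\in X^*$ has norm one and $\langle\varphi,x-y\rangle=\|x-y\|$, then

$$\|Gx-Gy\|\ge\langle\varphi,Gx-Gy\rangle\ge m\|x-y\|.\tag{2.2}$$

Each of $G$ and $G_h$ has a unique zero, and the two zeros are within $D(h)/m$ of each other.

**Proof:** The contraction property gives Eq. (2.2) for $G_h$, and letting $h\downarrow0$ gives it for $G$. The equation $G_hx=0$ says that $x$ is fixed by the contraction $x\mapsto(A_hx+\delta(h)\mu z)/(1+\delta(h)\mu)$, so it has a solution $w_h$. Since $\|Gw_h\|\le D(h)$, Eq. (2.2) shows that $w_h$ is Cauchy as $h\downarrow0$. The mapping $G$ is a uniform limit of continuous mappings, so the limit of $w_h$ is a zero of $G$. The remaining claims follow from Eq. (2.2). **Q.E.D.**

We write $x_0^*$ for the zero of $F$ and $x_h^*$ for the fixed point of $A_h$. By the lemma, $\|x_h^*-x_0^*\|\le D(h)$. A consistent family is therefore an instance in the sense of [CT90], with delay factor 1.

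Our algorithms require a smooth norm.

**Assumption 2.1:** There exist $p\in(1,2]$ and $S$ such that

$$\|u+v\|^p+\|u-v\|^p\le2\|u\|^p+S\|v\|^p,\qquad\forall u,v\in X.$$

By Clarkson's inequality, this holds with $S=2$ in $\ell_p$ and $L_p$, $1<p\le 2$. In $L_a$, $2\le a<\infty$, it holds with $p=2$ and $S=2(a-1)$ [BCL94].

For $u\in X$, choose $u^*\in X^*$ with $\|u^*\|=p\|u\|^{p-1}$ and $\langle u^*,u\rangle=p\|u\|^p$. Under Assumption 2.1,

$$0\le\|u+v\|^p-\|u\|^p-\langle u^*,v\rangle\le S\|v\|^p.\tag{2.3}$$

The first inequality follows from Young's inequality. The second follows by adding to the middle expression its nonnegative counterpart for $-v$.

## III. INSTANCES, ALGORITHMS, AND COMPLEXITY

A *problem* consists of $X$ and the constants $q,r,s,f_1,f_2,f_3$. An *instance* is a consistent family with these constants.

**Definition 3.1:** An *algorithm* is given the problem, a tolerance $\epsilon$, and the mapping $A_1$. It makes a sequence of *calls*. In each call it chooses $h<1$ and $x\in X$, pays $C(h)$, and receives $A_hx$. Its choices, its decision to stop, and its output $\hat x$ are arbitrary measurable functions of the earlier answers and, if it is randomized, of a random seed. We require that $\|\hat x-x_0^*\|\le\epsilon$ with probability at least $3/4$ on every instance.

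We denote by $\mathcal C_{\rm ran}(\epsilon)$ the infimum, over all algorithms, of the worst–case expected cost. We denote by $\mathcal C_{\rm det}(\epsilon)$ the same infimum over deterministic algorithms.

In [CT90], the solution on the coarsest grid is free. Our convention extends this to the zero of any $G_1$. Let

$$W(\sigma)=f_2(f_3/\sigma)^{r/s},\qquad \kappa(\sigma)=(f_3/\sigma)^{q/s}/f_1.$$

These are the values of $C(h)$ and $1/\delta(h)$ when $D(h)=\sigma$. We abbreviate $W=W(\epsilon)$ and $\kappa=\kappa(\epsilon)$.

*Throughout the paper we assume that $\epsilon\le f_1f_3/4$.* In particular, $1/f_1\le f_3/\epsilon$, which gives

$$f_3/\epsilon\ge\kappa^{s/(s+q)}.\tag{3.1}$$

Logarithms are to base 2. The constants $c_i$, those implicit in $O$, $\Omega$, $\Theta$, and the meaning of "large $\kappa$" depend only on $q,r,s,p,S$.

The one–way algorithm of [CT90, Section 5] has cost $O(\kappa W)$ in every space. Consistency alone does not improve on this for the algorithms considered there, which apply a composition of the $A_h$ to $x_1^*$. To see this, let $\|v\|=D(h_0)=2\epsilon$ and consider the consistent family

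$$F_hx=Fx=x-v\quad(h\le h_0),\qquad F_hx=x\quad(h>h_0).\tag{3.2}$$

The iterates start at $0$ and stay on the segment $[0,v]$. Only an iteration with $h\le h_0$ moves toward $v$, and it moves by at most $2\epsilon\delta(h_0)$. The cost is therefore at least $C(h_0)/(2\delta(h_0))=\Omega(\kappa W)$.

## IV. A RANDOMIZED MULTIGRID ALGORITHM

In this section and the next, Assumption 2.1 is in force. Both algorithms take an implicit step using coarse grids and then correct it using finer ones. We first show that a short implicit step is cheap.

**Lemma 4.1:** Let $Gx=Fx+\mu(x-z)$. If $h=1$ or $\mu\ge2^{s+2}/\delta(h)$, then a point $y$ with $\|Gy\|\le3D(h)$ can be found deterministically at cost $O(C(h))$.

**Proof:** Let $h_i=\min\{1,2^ih\}$, and let $n\ge 0$ be the first index with $h_n=1$. Let $y_n$ be the zero of $G_1$, so that $\|Gy_n\|\le D(1)$. For $i=n-1,\ldots,0$, let $y_i=y_{i+1}-G_{h_i}y_{i+1}/\mu$. Then $G_{h_i}y_i=F_{h_i}y_i-F_{h_i}y_{i+1}$. If $\|Gy_{i+1}\|\le3D(h_{i+1})$, it follows that

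$$\|G_{h_i}y_i\|\le\frac{2\|G_{h_i}y_{i+1}\|}{\mu\,\delta(h_i)}\le2^{-s-1}\big(3D(h_{i+1})+D(h_i)\big)\le2D(h_i),$$

and so $\|Gy_i\|\le3D(h_i)$. We return $y_0$. The costs form a geometric series. **Q.E.D.**

The correction is an extragradient step, of the kind used with inexact proximal points in [SS99].

**Lemma 4.2:** Let $G$ be a shifted residual with modulus $m$ and zero $w$. Let $\theta\in(0,1]$ and $\gamma=\theta/m$. Consider an iteration $x_{t+1}=x_t-\gamma g_t$ in which a point $y_t$ is first chosen so that

$$\|Gy_t+(y_t-x_t)/\gamma\|\le\sigma.\tag{4.1}$$

Suppose that, conditionally on $y_t$ and the past, $g_t$ has a mean $\bar g_t$ with $\|\bar g_t-Gy_t\|\le b$, and $E\|g_t-\bar g_t\|^p\le V^p$. Then, with $c_1=6S+8$,

$$E\|x_t-w\|^p\le(1+\theta/2)^{-t}E\|x_0-w\|^p+\frac{c_1}{m^p}\big[b^p+\theta^{p-1}(\sigma^p+V^p)\big].\tag{4.2}$$

**Proof:** Condition on $y_t$ and the past, and let $u=y_t-w$ and $v=x_{t+1}-y_t$. By Eq. (4.1), $\|v\|\le\gamma(\sigma+b+\|g_t-\bar g_t\|)$. Hence

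$$E\|v\|^p\le3\gamma^p(\sigma^p+b^p+V^p).$$

Apply the second inequality in Eq. (2.3) to $x_{t+1}-w=u+v$, and the first to $x_t-w=u+(x_t-y_t)$. Subtraction gives

$$\|x_{t+1}-w\|^p\le\|x_t-w\|^p-\gamma\langle u^*,g_t\rangle+S\|v\|^p.$$

By Eq. (2.2) and Young's inequality,

$$\langle u^*,\bar g_t\rangle\ge pm\|u\|^p-pb\|u\|^{p-1}\ge m\big(\|u\|^p-(b/m)^p\big).$$

Also, $\|u\|^p\ge\frac12\|x_{t+1}-w\|^p-\|v\|^p$. Therefore,

$$(1+\theta/2)E\|x_{t+1}-w\|^p\le\|x_t-w\|^p+\theta(b/m)^p+(S+1)E\|v\|^p.$$

We take expectations, iterate, and use $\sum_{i\ge1}(1+\theta/2)^{-i}=2/\theta$. **Q.E.D.**

The error $\sigma$ of the implicit step enters Eq. (4.2) with the small coefficient $\theta^{p-1}$. This allows that step to be computed on a grid much coarser than the desired accuracy would suggest.

**Theorem 4.1:** Under Assumption 2.1, $\mathcal C_{\rm ran}(\epsilon)=O(\Phi(\kappa)W)$.

**Proof:** The algorithm starts at $x_1^*$ and performs one stage for each of $h=1/2,1/4,\ldots$. In stage $h$, let $h_j=2^jh$, and let $J\ge0$ be the first index for which $h_J=1$ or $2^{Jsp'}\delta(h_J)\ge1$. Define

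$$a_j=2^{j(s-r/p')},\qquad Z=\sum_{j=0}^Ja_j,\qquad N_j=2^{jsp'}(Z/a_j)^{p'-1}.$$

Since $(p-1)(p'-1)=1$, we have

$$\sum_{j=0}^JN_j^{1-p}D(h_j)^p=D(h)^p,\qquad\sum_{j=0}^JN_jC(h_j)=Z^{p'}C(h).\tag{4.3}$$

We run the iteration of Lemma 4.2 with $G=F$ and $\theta=2^{-s-2}/N_J$. By the choice of $J$, Lemma 4.1 applies at level $h_J$ with $\mu=1/\theta$. It provides $y_t$ satisfying Eq. (4.1) with $\sigma=3D(h_J)$. We then draw independent Bernoulli variables $\chi_j$ with means $\pi_j=\min\{1,\theta N_j\}$ and set

$$g_t=F_{h_J}y_t+\sum_{j<J}\frac{\chi_j}{\pi_j}\big(F_{h_j}y_t-F_{h_{j+1}}y_t\big).$$

Only the terms with $\chi_j=1$ are evaluated.

The mean of $g_t$ is $F_hy_t$, so we can take $b=D(h)$. We have $E|\chi_j/\pi_j-1|^p\le2(\theta N_j)^{1-p}$, the left side being zero if $\pi_j=1$. Applying Eq. (2.3) to one centered term at a time, we see that we can take

$$V^p=2S\sum_{j<J}(\theta N_j)^{1-p}\big(2D(h_{j+1})\big)^p.$$

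By Eq. (4.3), the last term in Eq. (4.2) is then at most $c_2D(h)^p$, for some $c_2\ge1$.

The stage consists of $t=O(1/\theta)$ steps, enough to make $(1+\theta/2)^{-t}\le2^{-sp-1}$. By induction on the stages, its output $x$ satisfies $E\|x-x_0^*\|^p\le2c_2D(h)^p$. We stop after the first stage with $8c_2D(h)^p\le\epsilon^p$. Markov's inequality gives success probability at least $3/4$.

The expected cost of a stage is $O(\sum_jN_jC(h_j))=O(Z^{p'}C(h))$. The minimality of $J$ gives $2^{J(sp'+q)}=O(1/\delta(h))$, and therefore $Z^{p'}=O(\Phi(1/\delta(h)))$. The last stage has $D(h)=\Theta(\epsilon)$. Since $\Phi$ is nondecreasing and $C(h)$ grows geometrically from stage to stage, the total cost is $O(\Phi(\kappa)W)$. **Q.E.D.**

## V. A DETERMINISTIC MULTIGRID ALGORITHM

Finding the point $y_t$ in Eq. (4.1) is a problem of the same type as the original one, with a larger modulus and a larger tolerance. This suggests a recursive cycle. The obstacle is that Lemma 4.2 delivers a point *close to the solution*, whereas Eq. (4.1) asks for a *small residual*. A direct conversion would lose a factor of order $\kappa$ in accuracy. We avoid this loss by using the recursive regularization device of Allen-Zhu [A18].

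Let $\rho=r/s$ and $L=\max\{2,\lceil\log\kappa(\epsilon/8)\rceil\}$, so that $L=O(\log2\kappa)$.

**Theorem 5.1:** Under Assumption 2.1,

$$\mathcal C_{\rm det}(\epsilon)\le\begin{cases}L^{O(1)}\,W,&r>p's,\\ 2^{O(\sqrt{L\log L})}\,\Phi(\kappa)W,&r\le p's.\end{cases}$$

**Proof:** Let $T(m,\sigma)$ be the deterministic worst–case cost of finding $y$ with $\|Gy\|\le\sigma$, for a specified shifted residual $G$ of modulus at least $m$. By Eq. (2.2), $\mathcal C_{\rm det}(\epsilon)\le T(1,\epsilon)$. For $\sigma\ge f_3$, the zero of $G_1$ will do, so $T(m,\sigma)=0$.

**Lemma 5.1:** For $m\ge1$, $R\ge2$, and $\epsilon\le\sigma<f_3$,

$$T(m,\sigma)\le T(m,2\sigma)+O(L^{p'+2}R^{p'})\big[T(R^{p'}m,R\sigma)+L^\rho W(\sigma)\big].\tag{5.1}$$

**Proof:** Let $G$ have modulus $m_0\ge m$, and let $\tau=\sigma/(20L)$. First find $x_0$ with $\|Gx_0\|\le2\sigma$. We construct shifted residuals $G^0=G,G^1,\ldots,G^L$, with moduli $m_i=2^im_0$ and zeros $w_i$. Given $G^i$ and $x_i$, we compute a point $x_{i+1}$ such that

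$$\|x_{i+1}-w_i\|\le\tau/m_i,\tag{5.2}$$

and we set $G^{i+1}x=G^ix+m_i(x-x_{i+1})$. Then $\|G^{i+1}w_i\|\le\tau$, and so

$$\|w_{i+1}-w_i\|\le\tau/m_{i+1}.\tag{5.3}$$

We now explain how Eq. (5.2) is achieved. We have $\|x_i-w_i\|\le40L\tau/m_i$. This follows from the choice of $x_0$ if $i=0$, and from Eqs. (5.2)–(5.3) for the preceding index otherwise. Starting from $x_i$, we run the iteration of Lemma 4.2 for $G^i$, with tolerance $R\sigma$ in Eq. (4.1), and with

$$b=\frac{\tau}{4c_1},\qquad\theta=\Big(\frac b{R\sigma}\Big)^{p'},\qquad g_t=G^i_hy_t,\quad\text{where }D(h)=b.$$

Here $V=0$, and the last term in Eq. (4.2) is $2c_1(b/m_i)^p\le\frac12(\tau/m_i)^p$. Hence $O(\theta^{-1}\log L)=O(L^{p'+1}R^{p'})$ steps suffice.

Each step makes one call of cost $W(b)=O(L^\rho W(\sigma))$. It also solves one problem with tolerance $R\sigma$ and modulus $m_i(1+1/\theta)\ge R^{p'}m$. Summing over the $L$ values of $i$ gives the cost in Eq. (5.1).

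It remains to show that $\|Gx_L\|\le\sigma$. By Eqs. (5.2)–(5.3), $\|w_L-x_{i+1}\|\le2\tau/m_i$ for $i<L$. Since $G^Lw_L=0$,

$$\|Gw_L\|\le\sum_{i<L}m_i\|w_L-x_{i+1}\|\le2L\tau.$$

Furthermore, $\|x_L-w_L\|\le4\tau/(2^Lm_0)$. At the level $h$ with $D(h)=\sigma/8$, we have $1/\delta(h)\le2^L$, so $G_h$ is Lipschitz with constant $3\cdot2^Lm_0$. Thus

$$\|Gx_L\|\le2L\tau+2D(h)+12\tau\le\sigma.$$

**Q.E.D.**

Returning to the theorem, let $c_3=1+2^{s+2}3^{q/s}$. Say that a pair $(m,\sigma)$ has *depth* at most $n$ if $\sigma\ge\epsilon$ and

$$mR^{n(p'+q/s)}\ge c_3\kappa(\sigma).$$

Let $U_n$ be the supremum of $T(m,\sigma)/W(\sigma)$ over such pairs. Lemma 4.1, applied with $D(h)=\sigma/3$ when $\sigma<f_3$, gives $U_0=O(1)$.

If $(m,\sigma)$ has depth at most $n+1$, then $(R^{p'}m,2^iR\sigma)$ has depth at most $n$ for every $i\ge0$. We apply Eq. (5.1) to $\sigma,2\sigma,4\sigma,\ldots$ and sum a geometric series, to obtain

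$$U_{n+1}\le\Lambda R^{p'}\big(R^{-\rho}U_n+L^\rho\big),\qquad\text{where }2\le\Lambda=O(L^{p'+2}).$$

The pair $(1,\epsilon)$ has depth at most $n=\lceil\log(c_3\kappa)/((p'+q/s)\log R)\rceil$.

If $\rho>p'$, choose $R=\max\{2,(2\Lambda)^{1/(\rho-p')}\}$. Then $U_n\le U_0+2\Lambda R^{p'}L^\rho=L^{O(1)}$.

If $\rho\le p'$, choose $R=2^{\sqrt{L\log L}}$. Then $n=O(\sqrt{L/\log L})$ and

$$U_n\le(\Lambda R^{p'-\rho})^n\big(U_0+\Lambda R^{p'}L^\rho\big)\le2^{O(\sqrt{L\log L})}\,\kappa^{(p'-\rho)/(p'+q/s)}.$$

The last power of $\kappa$ is at most $\Phi(\kappa)$. **Q.E.D.**

## VI. LOWER BOUNDS AND THE OPTIMALITY OF TWO–WAY MULTIGRID ALGORITHMS

We extend Eq. (1.1) to $p=1$ by setting $\Phi(\kappa)=\kappa$.

**Theorem 6.1:** If $X=\ell_p$, with $1\le p\le2$, then $\mathcal C_{\rm ran}(\epsilon)=\Omega(\Phi(\kappa)W)$.

**Proof:** We need a nonexpansive mapping with two properties. It must move every point by a bounded amount, so that it can be omitted from coarse grids without violating consistency. It must also reveal its structure only one coordinate at a time.

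For $u\in\mathbb R^k$, define $Pu$ by

$$z_0=1+\min_lu_l,\qquad z_l=\min\{z_{l-1},u_l\},\qquad(Pu)_l=\max\{z_{l-1},u_l\},\qquad l=1,\ldots,k.$$

This is one pass of bubble sort. The item that enters at the front is the item that will leave at the end, increased by one.

**Lemma 6.1:** (a) The entries of $Pu-u$ are nonnegative and add up to 1.

(b) $P$ is nonexpansive in the $\ell_p$ norm.

(c) If $u_l\ge u_t$ for all $l>t$, then $Pu-u$ vanishes beyond coordinate $t$. Its first $t$ entries are those obtained by applying the same construction to $(u_1,\ldots,u_t)$.

**Proof:** We have $(Pu-u)_l=z_{l-1}-z_l$ and $z_k=\min_lu_l=z_0-1$. This gives (a) and (c). By the convexity of $|\cdot|^p$, sorting each of two pairs of numbers does not increase the $\ell_p$ distance between the pairs. Applying this fact $k$ times to inputs $u$ and $\tilde u$ gives

$$\|Pu-P\tilde u\|^p+|z_k-\tilde z_k|^p\le\|u-\tilde u\|^p+|z_0-\tilde z_0|^p.$$

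The two scalar terms are equal, which proves (b). **Q.E.D.**

Next, we hide the coordinates on which $P$ acts. The use of small offsets and of a random embedding is standard in oracle lower bounds ([NY83], [WS16]).

Let $Y=\mathbb R^{kN}$, with the $\ell_p$ norm. Divide its coordinates into $k$ groups of size $N$, and choose an index $i_l$ in group $l$, uniformly and independently. Let $B=64k^2$ and $\eta=1/(32k^3)$. For $y\in Y$, put $u_l=y_{i_l}+l\eta$. Let $\Delta(y)\in Y$ have entry $(Pu-u)_l$ at position $i_l$ and zeros elsewhere. Finally, to make very large queries useless, let

$$\Psi(y)=\Big(1-\frac{\|y\|}B\Big)^+\Delta\big((1-1/B)y\big)-\frac y{\max\{B,\|y\|\}}.\tag{6.1}$$

For $t\le k$, let $\Psi^t$ be defined in the same way, with the same $B$ and $\eta$, but using only $i_1,\ldots,i_t$. For $t>k$, let $\Psi^t=\Psi$. We say that $y$ is *$t$–lucky* if $\|y\|<B$ and $|y_{i_l}|>\eta/2$ for some $l\ge t$.

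**Lemma 6.2:** (a) $I+\Psi$ is nonexpansive, and $\|\Psi(y)\|\le1$ for all $y$.

(b) If $y$ is not $t$–lucky, then $\Psi(y)=\Psi^t(y)$. A fixed $y$ is $t$–lucky with probability at most $k(2B/\eta)^p/N$.

(c) Let $y^*$ satisfy $y^*=k\Psi(y^*)$. If $0\le t<k/2$ and $y$ is not $(t+1)$–lucky, then $\|y-y^*\|^p\ge4^{-p}k/2$.

**Proof:** (a) By Lemma 6.1, $I+\Delta$ is nonexpansive and $\|\Delta(y)\|\le1$. The bound on $\Psi$ follows.

On the ball $\|y\|\le B$, we have $(I+\Psi)y=y'+\phi(y)\Delta(y')$, where $y'=(1-1/B)y$ and $\phi(y)=1-\|y\|/B$. For a constant $\phi\in[0,1]$, the mapping $I+\phi\Delta$ is nonexpansive. The variation of $\phi$ contributes at most $1/B$ to the Lipschitz constant, which is therefore at most $(1-1/B)+1/B=1$.

For $\|y\|\ge\|\tilde y\|\ge B$, the difference of the images is

$$\Big(1-\frac1{\|y\|}\Big)(y-\tilde y)+\Big(\frac1{\|\tilde y\|}-\frac1{\|y\|}\Big)\tilde y,$$

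whose norm is at most $\|y-\tilde y\|$. For points on opposite sides of the sphere, we split the segment between them where it meets the sphere.

(b) If $\|y\|\ge B$, the indices do not enter Eq. (6.1). If $\|y\|<B$ and $y$ is not $t$–lucky, the offsets $l\eta$ ensure that $u_l\ge u_t$ for $l>t$, and Lemma 6.1(c) applies. The probability bound holds because a vector of norm less than $B$ has at most $(2B/\eta)^p$ entries exceeding $\eta/2$ in magnitude.

(c) Let $\zeta=k/(k+1)$ and $\bar u_l=\zeta^l/(1-\zeta^k)$. For this decreasing vector, $z_l=\zeta^l/(1-\zeta^k)$ for $l=0,\ldots,k$, and so $P\bar u-\bar u=\bar u/k$. In particular, $\|\bar u\|\le k$. Also, $\bar u_l\ge1/(e-1)>1/2$.

Let $\bar y$ have entry $\bar u_l$ at position $i_l$ and zeros elsewhere. Since $P-I$ is Lipschitz with constant 2,

$$\|k\Psi(\bar y)-\bar y\|\le k\big(4k/B+2k^2\eta\big)=1/8.$$

By (a), the mapping $I-k\Psi=(k+1)I-k(I+\Psi)$ does not decrease distances. Hence $\|y^*-\bar y\|\le1/8$, and $y^*_{i_l}\ge3/8$ for every $l$.

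If $\|y\|<B$, then $y$ and $y^*$ differ by at least $1/4$ at each $i_l$ with $l>t$. If $\|y\|\ge B$, then $\|y-y^*\|\ge B-k\ge k$. The claim follows in both cases. **Q.E.D.**

We now place independent copies of this construction at several grid–levels. Let $c_4=20/(1-2^{-s})$.

**Lemma 6.3:** Let $h_1<\cdots<h_n<1$, with $h_{j+1}\ge2h_j$. Let $k_1,\ldots,k_n$ be positive integers such that

$$(k_j+1)\delta(h_j)\le1,\qquad n\,k_j^{1-p}D(h_j)^p\ge(c_4\epsilon)^p.\tag{6.2}$$

Then $\mathcal C_{\rm ran}(\epsilon)=\Omega\big(n\min_jk_jC(h_j)\big)$.

**Proof:** Take $n$ disjoint blocks of coordinates of $\ell_p$, and write $x^{(j)}$ for the part of $x$ in block $j$. On block $j$, place an independent copy $\Psi_j$ of $\Psi$, with $k=k_j$. Let $a_j=(1-2^{-s})D(h_j)/k_j$ and

$$F_hx=x-\sum_{j:\,h\le h_j}k_ja_j\Psi_j(x^{(j)}/a_j).\tag{6.3}$$

Let $F$ be given by the same formula with all $n$ terms. Then

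$$\|F_hx-Fx\|\le(1-2^{-s})\sum_{j:\,h_j<h}D(h_j)\le D(h).$$

Write $\delta=\delta(h)$. On a block with $h\le h_j$, the mapping $A_h=I-\delta F_h$ is, after scaling by $a_j$,

$$(1-\delta-\delta k_j)I+\delta k_j(I+\Psi_j).$$

By Eq. (6.2), this has contraction factor $1-\delta$. On all other coordinates, $A_h=(1-\delta)I$. The family is thus consistent, and $A_1$ carries no information about the hidden indices.

Fix an algorithm. Consider an auxiliary experiment in which, for every $j$ and $t$, the $t$th call at a level $h\le h_j$ is answered using $\Psi_j^t$ in place of $\Psi_j$. In this experiment, conditionally on the seed and the indices already used, the remaining indices are independent and uniform. Let $t_j$ be the total number of calls at levels $h\le h_j$.

Call the run *exceptional* if, for some $j$, one of the following occurs:

(i) For some $t\le k_j$, the $t$th such call is made at a point $x$ for which $x^{(j)}/a_j$ is $t$–lucky.

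(ii) The run stops, and $\hat x^{(j)}/a_j$ is $(t_j+1)$–lucky.

These are at most $\sum_j(k_j+1)$ events. By Lemma 6.2(b), we can choose $N$ so that their union has probability at most $1/4$. The same lemma shows that a run which is not exceptional coincides with the true run.

Thus, with probability at least $1/2$, the run is both successful and not exceptional. Suppose that such a run has $t_j<k_j/2$ for at least $n/2$ values of $j$. Lemma 6.2(c) and Eq. (6.2) then give

$$\|\hat x-x_0^*\|^p\ge\frac n2\min_j\frac{k_ja_j^p}{2\cdot4^p}\ge\frac{(5\epsilon)^p}4>\epsilon^p,$$

a contradiction. Hence $t_j\ge k_j/2$ for at least $n/2$ values of $j$.

Since $\sum_{j:\,h_j\ge h}C(h_j)\le C(h)/(1-2^{-r})$, the cost of the run is at least $(1-2^{-r})\sum_jt_jC(h_j)$. This bounds the expected cost on the random instance, and therefore on some fixed instance. **Q.E.D.**

We can now complete the proof of the theorem.

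*The case $r>p's$, and bounded $\kappa$.* Consider the instance (3.2) and the one with $-v$ in place of $v$. They agree at all levels above $h_0$, and no output is correct for both. An algorithm must therefore make a call at a level $h\le h_0$ with probability at least $1/2$. This gives the bound $\Omega(W)$ in any nonzero space. In the remaining cases, we may assume that $\kappa$ is large.

*The case $r<p's$, or $p=1$.* Let $R=\kappa^{s/(p's+q)}$, with $R=1$ if $p=1$. We use Lemma 6.3 with

$$n=1,\qquad D(h_1)=c_4R\epsilon,\qquad k_1=\lfloor1/\delta(h_1)\rfloor-1.$$

Since $R\le\kappa^{s/(2s+q)}$, Eq. (3.1) gives $h_1<1$ for large $\kappa$. We have $k_1=\Theta(\kappa R^{-q/s})$ and, if $p>1$, $k_1\le\kappa R^{-q/s}=R^{p'}$. Thus Eq. (6.2) holds, and

$$k_1C(h_1)=\Omega\big(\kappa R^{-(q+r)/s}W\big)=\Omega(\Phi(\kappa)W).$$

*The case $r=p's$.* We use Lemma 6.3 with

$$n=\Big\lfloor\frac{\log\kappa}{2(p's+q)}\Big\rfloor,\qquad D(h_j)=c_42^{js}\epsilon,\qquad k_j=\lfloor n^{p'-1}2^{jsp'}\rfloor.$$

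The second condition in Eq. (6.2) holds by construction. The first holds for large $\kappa$, because $(k_j+1)\delta(h_j)=O(n^{p'-1}\kappa^{-1/2})$. As before, Eq. (3.1) gives $h_n<1$. Finally, $k_jC(h_j)=\Omega(n^{p'-1}W)$ for every $j$, so the lower bound is $\Omega(n^{p'}W)$. **Q.E.D.**

For $p=1$, the theorem says that the one–way algorithm cannot be improved. The same is true for the maximum norm.

**Theorem 6.2:** If $X=\ell_\infty$, then $\mathcal C_{\rm ran}(\epsilon)=\Omega(\kappa W)$.

**Proof:** As above, we may assume that $\kappa$ is large. Let $D(h_0)=3\epsilon$, $k=\lfloor1/\delta(h_0)\rfloor-1$, and $a=3\epsilon/k$. Choose independent uniform signs $\xi_1,\ldots,\xi_k$, and let

$$M_l(y)=\big(\min\{k,\xi_1y_1,\ldots,\xi_{l-1}y_{l-1}\}\big)^+.$$

For $l\le k$, let $\Psi(y)_l$ be $\xi_lM_l(y)-y_l$ truncated to $[-1,1]$. Let the other entries of $\Psi(y)$ be zero. For $l\le k$, the number $y_l+\Psi(y)_l$ is the median of $y_l-1$, $y_l+1$, and $\xi_lM_l(y)$. Hence $I+\Psi$ is nonexpansive.

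Let $F_hx=Fx=x-ka\Psi(x/a)$ for $h\le h_0$, and $F_h=I$ otherwise. This family is consistent, by the argument following Eq. (6.3). Substitution shows that $(x_0^*)_l=3\epsilon\,\xi_l(k/(k+1))^l$ for $l\le k$. The $k$th entry exceeds $\epsilon$ in magnitude, so a correct output determines $\xi_k$.

At a call with $h\le h_0$ and argument $x$, disclose the undisclosed signs in order, until some disclosed index $l$ has $\xi_lx_l\le0$ or no signs remain. The disclosed signs determine the answer. Each new sign ends the disclosure with conditional probability at least $1/2$. The expected number of disclosed signs is therefore at most twice the expected number of such calls.

If $\xi_k$ is not disclosed, the conditional probability of success is at most $1/2$. All $k$ signs must therefore be disclosed with probability at least $1/2$. Thus the expected cost is at least $kC(h_0)/4=\Omega(\kappa W)$. **Q.E.D.**

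Our last result shows that the logarithmic factor in Theorem 5.1 cannot be removed entirely, however large $r$ is.

**Theorem 6.3:** If $X=\ell_2$ and $\kappa$ is large, then

$$\mathcal C_{\rm det}(\epsilon)=\Omega\Big(\Big(\frac{\log\kappa}{\log\log\kappa}\Big)^{2s/(2s+r)}W\Big).$$

**Proof:** Rescale the space, together with $f_3$, so that $\epsilon=1/3$. Let

$$M=\frac{\log\kappa}{\log\log\kappa},\qquad n=\lfloor M/4\rfloor,\qquad R=\lceil M^{s/(2s+r)}\rceil,\qquad k=R^2,\qquad\nu=\kappa^{-1/2}.$$

Define $h_1$ and $h_2$ by $D(h_1)=1$ and $D(h_2)=R+1$. By Eq. (3.1), $h_2<1$.

The quantity $Q=\min\{nC(h_2),\,kC(h_1)/8\}$ has the order stated in the theorem. Suppose that a deterministic algorithm has cost at most $Q$. We may make it halt, rather than exceed this cost, on every sequence of answers. It then makes finitely many calls, of which at most $n$ have $h\le h_2$ and at most $k/8$ have $h\le h_1$.

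*The answers.* Let $e_1,\ldots,e_k$ be the first $k$ unit vectors, and let $\bar x$ be the projection of $x$ on their span. Given $o\in[0,1/R]^k$, we answer $F_hx=x$ if $h>h_2$. If $h\le h_2$, we answer $F_hx=x+Re_i$, where $i$ maximizes $\bar x_i+o_i$.

Over all possible sequences of indices, calls with $h\le h_2$ occur at no more than $k^n$ points. For a uniformly random $o$ and a fixed $x$, two of the numbers $\bar x_i+o_i$ are within $\nu$ of each other with probability at most $k^2R\nu$. For large $\kappa$ we have $k\le\log\kappa$, and so $k^{n+2}R\nu<1$. Fix an $o$ for which there is no such near–tie at any of these points, and run the algorithm.

*The instance.* Let $H$ be the set of indices returned in calls with $h\le h_1$, and let $w=R^{-1}\sum_{i\in H}e_i$. Then $|H|\le k/8$ and $\|w\|\le1$. Let $v$ be a unit vector orthogonal to $e_1,\ldots,e_k$, to all the points called, and to the output.

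Let $\lambda(x)$ be the maximizer, over the probability simplex in $\mathbb R^k$, of

$$\big\langle\lambda,\ \bar x+\langle v,x\rangle w+o\big\rangle-\nu\|\lambda\|^2/2,\tag{6.4}$$

and let $\psi(x)$ be the maximum value. The convex function $R\psi(x)-\langle v,x\rangle$ has gradient

$$\Gamma x=R\lambda(x)-\Big(1-\sum_{i\in H}\lambda_i(x)\Big)v.$$

We have $\|\Gamma x\|\le R+1$. Since $\lambda(x)$ is the Euclidean projection of $(\bar x+\langle v,x\rangle w+o)/\nu$ on the simplex, $\Gamma$ is Lipschitz with constant $R(1+\|w\|^2)/\nu\le\Lambda:=2R/\nu$. A gradient step of size $1/\Lambda$ on a convex function with $\Lambda$–Lipschitz gradient is nonexpansive [BC17], so $I-\Gamma/\Lambda$ is nonexpansive.

Let $\Sigma$ be the nonexpansive mapping that moves the $v$–component of a vector toward zero by $1/\Lambda$, stopping at zero. Define $\Gamma'$ by $I-\Gamma'/\Lambda=\Sigma\circ(I-\Gamma/\Lambda)$, so that $\|\Gamma'x-\Gamma x\|\le1$. Set

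$$F_h=F=I+\Gamma\ \ (h\le h_1),\qquad F_h=I+\Gamma'\ \ (h_1<h\le h_2),\qquad F_h=I\ \ (h>h_2).$$

For large $\kappa$ we have $(\Lambda+1)\delta(h_2)\le1$, and the family is consistent by the argument following Eq. (6.3).

At a point called with $h\le h_2$, we have $\langle v,x\rangle=0$ and $\lambda(x)=e_i$, where $i$ is the index that was returned. If $h\le h_1$, then $i\in H$, and so $\Gamma x=Re_i$. If $h_1<h\le h_2$, then $\Sigma$ removes the entire $v$–component, and so $\Gamma'x=Re_i$. The run is therefore a true run on this instance.

*The error.* At $x_0^*$ we have $\bar x=-R\lambda$ and $\langle v,x_0^*\rangle=1-\sum_{i\in H}\lambda_i\in[0,1]$. If $\lambda_i>0$, the optimality condition for (6.4) gives $(R+\nu)(\lambda_i-\lambda_l)\le2/R$ for every $l$. Choosing $l$ with $\lambda_l\le1/k$ yields $\lambda_i\le3/k$. Hence $\langle v,x_0^*\rangle\ge5/8>\epsilon$. The output is orthogonal to $v$, which is a contradiction. **Q.E.D.**

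## VII. EXAMPLES

### Fixed points defined by integrals

Let $X$ be a Hilbert space, let $\beta\in(0,1)$, and consider the equation

$$x=\beta\int_{[0,1]^n}Q(x,\omega)\,d\omega.$$

Suppose that $Q$ is nonexpansive in $x$, and Lipschitz in $\omega$ uniformly in $x$. Let $A_h$ replace the integral by a Riemann sum with spacing about $h$. This gives a consistent family with $q=0$, $r=n$, $s=1$, and $\kappa=1/(1-\beta)$.

The one–way algorithm costs the equivalent of about $1/(1-\beta)$ evaluations on the finest grid. Theorem 4.1 reduces this number to $O((1-\beta)^{-1/2})$ for $n=1$, to $O(\log^2(2/(1-\beta)))$ for $n=2$, and to $O(1)$ for $n\ge3$. The mapping $Q$ need not be differentiable or arise from a minimization problem.

### The Bellman equation

The main application in [CT90] is discounted stochastic control with Lipschitz data, where the norm is the maximum norm and $\kappa=1/(1-\beta)$. The discretization error is bounded there by comparing the exact and discretized dynamic programming operators [CT91]. Once their arguments are truncated to $[0,1/(1-\beta)]$, these operators form a consistent family.

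It is observed in [CT90] that removing the factor $1/(1-\beta)$ requires more than the stated laws for the cost and the error. Theorem 6.2 shows that adding consistency, randomization, and arbitrary processing of the iterates is still not enough. Our hard instances are not dynamic programming operators, so the theorem places no restriction on methods that use further properties of the control problem.

## VIII. DISCUSSION

For consistent families of contractions, the optimality of one–way multigrid depends on the norm. It holds against all black–box algorithms on $\ell_1$ and $\ell_\infty$. On $\ell_p$ with $1<p\le2$, returning to coarse grids saves a power of $\kappa$, and Eq. (1.1) gives the exact order of what remains.

The model has its limits. We count only evaluations of the $A_h$, which is appropriate when they dominate the cost of vector operations. The lower bounds use a number of coordinates that grows with $\kappa$. Discretizations of differential operators are generally not consistent in the uniform sense of Eq. (2.1). We have also not treated the pseudocontractions with a delay factor that are allowed in [CT90].

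Two questions remain open within the model. For $\ell_a$ with $2<a<\infty$, Theorem 4.1 applies with $p=2$ and is sharp when $r>2s$, but we have no matching lower bound when $r\le2s$. For deterministic algorithms on $\ell_p$, $1<p\le 2$, we have determined the exponent of $\kappa$ but not the lower–order factor.
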